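# Caution is Costly: Lower Bounds for Safe and for Continuous Sparse Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tropp proved that, when the cumulative coherence satisfies $\mu_1(m)\le 1/3$, orthogonal matching pursuit (OMP) selects only atoms common to all optimal $m$-term approximants until its error falls to $\sqrt{1+6m}$ times the optimal error. This article determines how far a guarantee of that kind can be improved. Every dictionary for $\mathbb C^d$, with $1\le m<d$, admits a signal whose common atoms leave an error at least $\sqrt{m+1}$ times the optimum. No $m$-term approximant that depends continuously on the signal can guarantee a smaller factor either. Both bounds are strict unless the dictionary is an orthonormal basis.**

Over dictionaries with $\mu_1(m)\le\nu$, for fixed $\nu<1/2$, the worst-case value of both factors is $\sqrt{m/(1-\nu)}+O(1)$. It is exactly $\sqrt{(m+1)/(1-\nu)}$ for all sufficiently large odd $m$. Asymptotically, then, the coefficient $6$ can be lowered to $3/2$ and no further, although $6$ is correct for the selection rule of OMP.

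***Index Terms*—Approximation methods, continuous selections, cumulative coherence, lower bounds, orthogonal matching pursuit (OMP).**

## I. Introduction

A signal can have several best sparse approximations. Take the sum of $m+1$ orthonormal vectors. Discarding any one of them gives an optimal $m$-term approximant, so no vector is indispensable. A method that refuses to break the tie must return zero, and its error is $\sqrt{m+1}$ times the optimum.

The same square root appears in Tropp's analysis of OMP [1]. His General Recovery Theorem shows that greedy choices belong to *every* optimal approximant as long as the current error exceeds a multiple of the optimal error. He calls these shared atoms a kernel. The multiple has order $\sqrt m$, and he regards this as a blemish [1, Remark 4.6]. Elsewhere he observes that the optimal approximant varies discontinuously with the signal. We will see that the two observations have a common source, and we will answer the following question.

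> How well can one approximate a signal using only kernel atoms, or using a rule that is continuous in the signal?

One might hope that a well-designed redundant dictionary would avoid the ties that afflict an orthonormal basis. It cannot.

### A. Major Results

Fix a dictionary $\mathcal D$ for $\mathbb C^d$ with no two atoms parallel, and let $1\le m<d$. Write $\sigma(s)$ for the optimal $m$-term error of a signal $s$. We study two constants, defined formally in Section II.

- The *kernel constant* $\kappa(\mathcal D,m)$ is the least factor by which the kernel atoms of a signal are guaranteed to approximate it, relative to $\sigma(s)$.
- The *continuous constant* $K(\mathcal D,m)$ is the infimum of the factors guaranteed by $m$-term approximants that depend continuously on $s$.

No limit is placed on computation. Our first result needs no incoherence.

*Theorem A:* Every dictionary satisfies
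$$\sqrt{m+1}\ \le\ K(\mathcal D,m)\ \le\ \kappa(\mathcal D,m).$$
The three quantities coincide for an orthonormal basis. For every other dictionary, the first inequality is strict.

This result combines Theorem 3.3 and Corollaries 3.2 and 3.4. The middle term is the bridge: a topological obstruction to continuity forces the existence of a signal with a poor kernel.

In our notation, [1, Theorem 4.2] implies that $\mu_1(m)\le\nu<\frac12$ entails
$$\kappa(\mathcal D,m)\le\sqrt{1+\frac{m(1-\nu)}{(1-2\nu)^2}}. \tag{1}$$
At $\nu=\frac13$ this is $\sqrt{1+6m}$. The second result finds the true constant.

*Theorem B:* Fix $0\le\nu<\frac12$. Let $K^*$ and $\kappa^*$ be the suprema of the two constants over all dictionaries, in all dimensions $d>m$, with $\mu_1(m)\le\nu$. For every $m$,
$$\sqrt{\frac m{1-\nu}}\ \le\ K^*\ \le\ \kappa^*\ \le\ \sqrt{\frac m{1-\nu}}+\frac9{\sqrt{1-2\nu}}.$$
There is a number $m_0(\nu)$ such that, for every odd $m\ge m_0(\nu)$,
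$$K^*=\kappa^*=\sqrt{\frac{m+1}{1-\nu}}.$$
In contrast, for fixed $\nu>\frac12$, both suprema are infinite for all large $m$.

Theorem B collects Propositions 4.1 and 4.6 and Theorems 4.4 and 4.5. The leading term stays bounded by $\sqrt{2m}$ as $\nu$ approaches $\frac12$, whereas (1) diverges. The last result shows that the gap is caused by the greedy rule, and that an explicit continuous method closes it asymptotically.

*Theorem C:* Fix $0<\nu<\frac12$.

1) For each $m\ge2$, there is a dictionary with $\mu_1(m)=\nu$ and a signal $s$ with a unique optimal set of atoms such that OMP selects a nonoptimal atom at its first step, even though, as $m\to\infty$,
$$\|s\|^2\ge(1-o(1))\,\frac{m(1-\nu)}{(1-2\nu)^2}\,\sigma(s)^2 .$$

2) Whenever $\mu_1(m)\le\nu$, one convex program, one linear correction, and one soft thresholding produce a continuous $m$-term approximant with factor at most $\sqrt{m/(1-\nu)}+60/(1-2\nu)$.

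These are Proposition 5.1 and Theorem 5.2. Our lower bounds concern safe selection and continuity. They do not assert that the *final* error of OMP, which is discontinuous and may use atoms outside the kernel, needs a factor $\sqrt m$.

## II. Background

### A. Definitions

A *dictionary* is a finite set of unit vectors $\varphi_1,\dots,\varphi_N$ that spans $\mathbb C^d$. We assume that no two are parallel. The matrix $\Phi$ has these atoms as columns, and $G=\Phi^*\Phi$. An unmarked norm is the Euclidean norm. For a coefficient vector $x$, the vector $x_\Lambda$ agrees with $x$ on $\Lambda$ and vanishes elsewhere.

Let $V_\Lambda$ be the span of the atoms indexed by $\Lambda$, and let $P_\Lambda$ be the orthogonal projector onto it. Put
$$\Sigma_m=\bigcup_{|\Lambda|=m}V_\Lambda,\qquad \sigma(s)=\operatorname{dist}(s,\Sigma_m).$$
The function $\sigma$ is $1$-Lipschitz. A set $\Lambda$ of $m$ indices is *optimal* for $s$ if $\operatorname{dist}(s,V_\Lambda)=\sigma(s)$. The *kernel* $\Lambda_0=\Lambda_0(s)$ is the intersection of all optimal sets. Define
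$$\kappa(\mathcal D,m)=\sup_{s\notin\Sigma_m}\frac{\operatorname{dist}(s,V_{\Lambda_0(s)})}{\sigma(s)}.$$
A method is *safe* if it uses only kernel atoms for each $s\notin\Sigma_m$. Thus $\kappa$ is the best factor available to a safe method.

A map $A:\mathbb C^d\to\Sigma_m$ *has factor* $C$ if $\|s-A(s)\|\le C\sigma(s)$ for all $s$. Such a map fixes $\Sigma_m$ pointwise, and it is automatically continuous at points of $\Sigma_m$. The constant $K(\mathcal D,m)$ is the infimum of the factors of continuous maps.

### B. Cumulative Coherence

The cumulative coherence $\mu_1(m)$ is the largest sum of $m$ off-diagonal moduli in one row of $G$ [1]. Suppose that $\mu_1(m)\le\nu$. Then any $m+j$ off-diagonal moduli in a row sum to at most $\nu(1+j/m)$. Gershgorin's theorem gives the following fact.

> **(G)** For $j\ge0$, the Gram matrix of at most $m+1+j$ atoms has all its eigenvalues within $\nu(1+j/m)$ of one.

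When $\nu<\frac12$, we abbreviate
$$\varepsilon=1-2\nu,\qquad \beta=(1-\nu^2)^{-1/2}.$$
The Gram eigenvalues of any $2m$ atoms then lie in $[\varepsilon,2]$. Note also that $(1+\nu)\beta^2=1/(1-\nu)$.

### C. Related Work

*1) Approximation guarantees:* A factor of order $\sqrt m$ for OMP first appeared in [2], and [1] refined it. Better factors are available from two-phase methods [2], [3] or from additional iterations [4], [5]. Those methods are not required to be safe or continuous. Guarantees that only correct atoms are selected have been obtained for convex relaxation [6] and, recently, for OMP over coherent dictionaries [7]. All of these are upper bounds.

*2) Continuity:* Kainen, Kůrková, and Vogt [8] showed that continuous best or near-best approximation forces uniqueness under suitable hypotheses. See [9] for a survey of continuous selections. Topological lower bounds and continuous thresholding are standard in the theory of nonlinear widths [10], [11], and we regard the orthonormal case of Theorem A as classical in substance. Lipschitz widths are studied in [12], and a different limitation of continuous thresholding appears in [13]. We know of no earlier bound of order $\sqrt m$ that holds for every dictionary, and of no determination of either constant under cumulative coherence.

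*3) Borrowed tools:* Theorem 3.3 uses the familiar device of flowing down a distance function, as in [14]. Sensing vectors that differ from the atoms are due to Schnass and Vandergheynst [15]. The algorithm in Section V combines the square-root Lasso [16], debiasing [17], and a standard null space argument [18, Ch. 4]. Dictionaries with constant negative inner products are the usual extremal examples for coherence conditions; see [19].

## III. Arbitrary Dictionaries

### A. An Obstruction to Continuity

Any $m+1$ independent atoms create an obstruction, and the other atoms cannot remove it. We need one consequence of Brouwer's theorem: a continuous map of a simplex into itself that fixes the boundary pointwise is surjective.

*Theorem 3.1:* Let $n=m+1$, and let $\varphi_1,\dots,\varphi_n$ be linearly independent atoms with span $V$. For each $i$, let $u_i\in V$ be any unit vector orthogonal to the other $n-1$ of these atoms. Then
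$$K(\mathcal D,m)\ge\frac{n}{\|u_1+\dots+u_n\|}.$$

*Proof:* Define $\zeta:\mathbb C^d\to\mathbb C^n$ by $\zeta_i(s)=\langle s,u_i\rangle$. This map restricts to an isomorphism on $V$, and its null space is $V^\perp$. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^n$. For $p\in\Delta$, let $s_p$ be the vector in $V$ with $\zeta(s_p)=p$.

The distance from $s_p$ to the span of the $n-1$ chosen atoms other than $\varphi_i$ equals $p_i$. Moreover, $\langle s_p,\sum_iu_i\rangle=1$. Therefore,
$$\sigma(s_p)\le\min_ip_i\le\frac1n,\qquad \|s_p\|\ge\frac1{\|\sum_iu_i\|}. \tag{2}$$

Let $A$ be a continuous map with a finite factor, and put $F(p)=\zeta(A(s_p))$. On the boundary of $\Delta$ we have $s_p\in\Sigma_m$, so $F(p)=p$. We claim that $F$ vanishes somewhere.

Since $m<n$, the set $\zeta(\Sigma_m)$ lies in finitely many hyperplanes of the form $\sum_ic_i\zeta_i=0$. Choose $w\in\Delta$ proportional to $(\theta,\theta^2,\dots,\theta^n)$. If $\theta>0$ is small enough, then, for each of these hyperplanes, the first nonzero term $|c_i|w_i$ exceeds the sum of all later terms. Consequently, no point of $\zeta(\Sigma_m)$ has a vector of moduli that is a positive multiple of $w$.

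If $F$ never vanished, the map
$$p\longmapsto\frac{(|F_1(p)|,\dots,|F_n(p)|)}{\|F(p)\|_1}$$
would send $\Delta$ continuously into itself, fix the boundary, and miss $w$. This is impossible, so the claim holds.

At a zero of $F$, the approximant $A(s_p)$ is orthogonal to $V$. Hence $\|s_p-A(s_p)\|\ge\|s_p\|$, and (2) completes the proof. □

*Corollary 3.2:* Every dictionary has $K(\mathcal D,m)\ge\sqrt{m+1}$. The inequality is strict unless $\mathcal D$ is an orthonormal basis.

*Proof:* Choose $n=m+1$ independent atoms, and multiply the $u_i$ by independent uniform random phases. The mean of $\|\sum_iu_i\|^2$ is $n$, so some choice of phases gives a value at most $n$.

If two atoms are not orthogonal, include both among the chosen atoms. Their Gram matrix is then not diagonal, and neither is its inverse. Thus some $\langle u_i,u_j\rangle$ with $i\ne j$ is nonzero. The function $\|\sum_iu_i\|^2$ of the phases is therefore not constant, so it takes a value below its mean. □

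### B. From the Kernel to a Continuous Map

The kernel changes abruptly with the signal. Nevertheless, it supplies a direction in which every optimal residual shrinks at once, and such directions can be averaged.

*Theorem 3.3:* Every dictionary has $K(\mathcal D,m)\le\kappa(\mathcal D,m)$.

*Proof:* Assume that $\kappa=\kappa(\mathcal D,m)$ is finite, and fix $0<\theta<1$. On the open set $\Omega=\mathbb C^d\setminus\Sigma_m$, the function $\operatorname{dist}(\cdot,V_\Lambda)$ with $|\Lambda|=m$ has gradient
$$n_\Lambda(s)=\frac{s-P_\Lambda s}{\|s-P_\Lambda s\|}.$$
For $p\in\Omega$, put $v_p=(p-P_{\Lambda_0(p)}p)/\sigma(p)$, so that $\|v_p\|\le\kappa$. If $\Lambda$ is optimal for $p$, then $V_{\Lambda_0(p)}\subset V_\Lambda$, whence $\langle v_p,n_\Lambda(p)\rangle=1$.

For $s$ near $p$, every set optimal for $s$ is also optimal for $p$. By continuity, on some neighborhood of $p$ we have $\operatorname{Re}\langle v_p,n_\Lambda(s)\rangle\ge\theta$ whenever $\Lambda$ is optimal for $s$. A smooth partition of unity combines the vectors $v_p$ into a smooth field $v$ on $\Omega$ such that
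$$\|v(s)\|\le\kappa,\qquad \operatorname{Re}\langle v(s),n_\Lambda(s)\rangle\ge\theta\quad\text{for every }\Lambda\text{ optimal for }s.$$

Consider the differential equation $\dot s_t=-\sigma(s_t)v(s_t)$, whose right-hand side is locally Lipschitz on $\Omega$. Along a solution, the upper right derivative of $\sigma$ is at most $-\theta\sigma$, and the speed is at most $\kappa\sigma$. Thus
$$e^{-\kappa t}\sigma(s_0)\le\sigma(s_t)\le e^{-\theta t}\sigma(s_0),\qquad \|\dot s_t\|\le\kappa e^{-\theta t}\sigma(s_0).$$
The solution therefore remains in $\Omega$ for all $t\ge0$. It converges to a point $A(s_0)\in\Sigma_m$, locally uniformly in $s_0$, and its length is at most $(\kappa/\theta)\sigma(s_0)$. Extend $A$ by the identity on $\Sigma_m$. The result is a continuous map with factor $\kappa/\theta$. Let $\theta$ tend to one. □

*Corollary 3.4:* Every dictionary admits a signal $s\notin\Sigma_m$ with
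$$\operatorname{dist}(s,V_{\Lambda_0(s)})\ge\sqrt{m+1}\,\sigma(s).$$
For an orthonormal basis, $K=\kappa=\sqrt{m+1}$.

*Proof:* In an orthonormal basis, let $t$ be the $(m+1)$st largest modulus of a coefficient of $s$. Then $t\le\sigma(s)$, and every index whose coefficient exceeds $t$ in modulus lies in the kernel. It follows that $\kappa^2\le1+m$. The sum of $m+1$ basis vectors attains this value, and Corollary 3.2 and Theorem 3.3 give $K=\kappa$. For any other dictionary, the same two results give $\kappa>\sqrt{m+1}$. □

At zero coherence, the right-hand side of (1) is $\sqrt{m+1}$. No choice of dictionary or of selection rule can bring the threshold in the General Recovery Theorem below that value.

### C. Discontinuous Methods

Small jumps do not evade the bound. Let $A[s]$ be the set of all limits of sequences $A(s_k)$ with $s_k\to s$.

*Corollary 3.5:* Suppose that $A$ has factor $C$ and that $\operatorname{diam}A[s]\le J\sigma(s)$ for every $s$, where $J<1$. Then $C\ge(1-J)K(\mathcal D,m)\ge(1-J)\sqrt{m+1}$.

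*Proof:* Fix $J<J'<1$ and $C'>C$. The map $A$ is locally bounded, so each $p\notin\Sigma_m$ has a neighborhood on which
$$\|A(s)-A(p)\|\le J'\sigma(s),\qquad \|s-A(p)\|\le C'\sigma(s).$$
Average the vectors $A(p)$ with a partition of unity, and extend by the identity on $\Sigma_m$. This produces a continuous map $T$ with
$$\|s-T(s)\|\le C'\sigma(s),\qquad \sigma(T(s))\le\|T(s)-A(s)\|\le J'\sigma(s).$$
The iterates of $T$ converge locally uniformly to a continuous map into $\Sigma_m$ with factor $C'/(1-J')$. □

## IV. Quasi-Incoherent Dictionaries

### A. The Extremal Example

The worst dictionary consists of correlated pairs.

*Proposition 4.1:* Let $0\le\nu<\frac12$. Arrange $m+1$ atoms in $\mathbb C^{m+1}$ into pairs, leaving one atom unpaired if $m$ is even. Give the two atoms in each pair inner product $\nu$, and make all other inner products between distinct atoms zero. Then $\mu_1(m)=\nu$ and $K^2\ge m/(1-\nu)$. For odd $m$, we have $K^2\ge(m+1)/(1-\nu)$.

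*Proof:* For a pair $\varphi_1,\varphi_2$, take $u_1=\beta(\varphi_1-\nu\varphi_2)$ and $u_2=\beta(\varphi_2-\nu\varphi_1)$. These unit vectors have inner product $-\nu$. Hence $\|\sum_iu_i\|^2$ equals $(m+1)(1-\nu)$ for odd $m$ and $m(1-\nu)+1$ for even $m$. Apply Theorem 3.1. In the even case, use $(2m+1)(1-\nu)\ge m$. □

By Theorem 3.1, these lower bounds persist in every larger dictionary that contains the same atoms.

### B. Sensing Vectors

Until Section IV-E, assume that $\mu_1(m)\le\nu<\frac12$. The first lemma is a form of the Kantorovich inequality.

*Lemma 4.2:* Let $M$ be Hermitian with zero diagonal and spectral norm at most $\nu$. Then
$$1\le\big((I+M)^{-1}\big)_{ii}\le\beta^2-\frac12\Big(\nu^2-\sum_k|M_{ik}|^2\Big)\le\beta^2 .$$

*Proof:* For $|t|\le\nu$,
$$1-t\le\frac1{1+t}=\beta^2(1-t)-\frac{\beta^2(\nu^2-t^2)}{1+t}\le\beta^2(1-t)-\frac{\nu^2-t^2}2 .$$
Apply these inequalities to $M$ and read off the diagonal, noting that $(M^2)_{ii}\le\nu^2$. □

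Split the Gram matrix as $G=I+H+L$, where $H$ contains the off-diagonal entries of modulus greater than $\nu/m$ and $L$ contains the rest. A row of $H$ has fewer than $m$ nonzero entries, so its absolute sum is at most $\nu$. Define
$$R=(I+H)^{-1},\qquad \tilde\Phi=\Phi R,$$
and call the columns $\tilde\varphi_i$ of $\tilde\Phi$ the *sensing vectors*. They undo the large correlations and ignore the small ones.

*Lemma 4.3:* The sensing vectors have the following properties.

1) Every entry of $\tilde\Phi^*\Phi-I$ has modulus at most $1/m$.

2) $\big|\|\tilde\varphi_i\|^2-R_{ii}\big|\le2/m$, and $\|\tilde\varphi_i\|\le\beta+1/m$.

3) For every index set $S$ and vector $e$, we have $\|(\tilde\Phi^*e)_S\|^2\le(2+2|S|/m)\|e\|^2$.

*Proof:* The Neumann series shows that the absolute row sums, absolute column sums, and spectral norm of $R$ are at most $1/(1-\nu)$. We have
$$\tilde\Phi^*\Phi=I+RL,\qquad \tilde\Phi^*\tilde\Phi=R+RLR.$$
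The entries of $RL$ are bounded in modulus by $\nu/(m(1-\nu))\le1/m$, and those of $RLR$ by $\nu/(m(1-\nu)^2)\le2/m$. This proves 1) and the first part of 2). The second part follows from $R_{ii}\le\beta^2$, which is Lemma 4.2. Finally, the principal submatrix of $R+RLR$ on $S$ has norm at most $2+2|S|/m$. □

### C. A Bound for Every Sparsity Level

*Theorem 4.4:* If $\mu_1(m)\le\nu<\frac12$, then
$$\kappa(\mathcal D,m)\le\sqrt{\frac m{1-\nu}}+\frac9{\sqrt\varepsilon}.$$

*Proof:* Scale $s$ so that $\sigma(s)=1$. Fix an optimal set $\Lambda$, and write $s=\Phi x+e$, where $\Phi x=P_\Lambda s$ and $x$ is supported on $\Lambda$. Put
$$z=x+\tilde\Phi^*e,\qquad B=\Lambda\setminus\Lambda_0 .$$
The point is that $z$ hardly depends on which optimal set we chose.

Let $\Lambda'$ be any optimal set, with corresponding decomposition $s=\Phi x'+e'$. The vector $h=x-x'$ has at most $2m$ nonzero entries, and $\|\Phi h\|=\|e'-e\|\le2$. By (G), $\|h\|_1\le\sqrt{8m/\varepsilon}$. Apply $\tilde\varphi_i^*$ to the equation $\Phi h=e'-e$ and use Lemma 4.3(1) to obtain
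$$|z_i-\tilde\varphi_i^*e'|\le\sqrt{\frac8{m\varepsilon}}\qquad\text{for all }i\notin\Lambda'. \tag{3}$$
Each index in $B$ is omitted by some optimal set. Thus Lemma 4.3(2) gives
$$|z_i|\le\beta+\frac4{\sqrt{m\varepsilon}}\qquad\text{for all }i\in B. \tag{4}$$
Approximate $s$ by $\Phi x_{\Lambda_0}$. By (G) and Lemma 4.3(3),
$$\operatorname{dist}(s,V_{\Lambda_0})\le\|e+\Phi x_B\|\le1+\|\Phi z_B\|+2\sqrt{1+\nu}\le\|\Phi z_B\|+4. \tag{5}$$
Finally, (G) and (4) yield
$$\|\Phi z_B\|\le\sqrt{(1+\nu)m}\,\Big(\beta+\frac4{\sqrt{m\varepsilon}}\Big)\le\sqrt{\frac m{1-\nu}}+\frac5{\sqrt\varepsilon}.\qquad\square$$

### D. The Exact Constant

A signal that nearly attains the last bound must lie close to the span of $m+1$ atoms. In that situation, we can identify all of its optimal sets.

*Theorem 4.5:* For each $0\le\nu<\frac12$, there is an $m_0(\nu)$ such that, if $m\ge m_0(\nu)$ and $\mu_1(m)\le\nu$, then
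$$\kappa(\mathcal D,m)^2\le\frac{m+1}{1-\nu}.$$

*Proof:* The case $\nu=0$ is Corollary 3.4, so fix $\nu>0$. Suppose that, for arbitrarily large $m$, some admissible dictionary has a signal with
$$\sigma(s)=1,\qquad \operatorname{dist}(s,V_{\Lambda_0})^2>\frac{m+1}{1-\nu}. \tag{6}$$
Limits are taken along this sequence of examples. We keep the notation of the previous proof.

*Step 1: An extreme row.* By (5) and (6), $\|\Phi z_B\|^2\ge m\big((1+\nu)\beta^2-o(1)\big)$. On the other hand,
$$\|\Phi z_B\|^2\le\sum_{i\in B}|z_i|\Big(|z_i|+\sum_{k\in B\setminus\{i\}}|G_{ik}||z_k|\Big).$$
Since $|B|\le m$, some $i\in B$ contributes at least $(1+\nu)\beta^2-o(1)$. In view of (4) and the bound $\mu_1(m)\le\nu$, this index satisfies
$$|z_i|\to\beta,\qquad \sum_{k\in B\setminus\{i\}}|G_{ik}||z_k|\to\nu\beta. \tag{7}$$

*Step 2: The residual aligns with a sensing vector.* Choose an optimal set $\Lambda'$ that omits $i$, and let $e'$ be its residual. Suppose that $k\notin\Lambda'$ and $|z_k|\to\beta$. By (3), $|\tilde\varphi_k^*e'|\to\beta$. But $\|e'\|=1$ and $\|\tilde\varphi_k\|\le\beta+1/m$. Hence $\|\tilde\varphi_k\|\to\beta$, and $e'$ lies within $o(1)$ of a unimodular multiple of $\tilde\varphi_k/\beta$. Lemma 4.3(1) now gives
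$$|\langle e',\varphi_k\rangle|\to1/\beta,\qquad \max_{l\ne k}|\langle e',\varphi_l\rangle|\to0. \tag{8}$$
This reasoning applies to $k=i$. By (8), it cannot apply to a second index as well. We also learn from Lemma 4.3(2) that $R_{ii}\to\beta^2$.

*Step 3: The atom has a partner.* Lemma 4.2 forces $\sum_k|H_{ik}|^2\to\nu^2$. Since $\sum_k|H_{ik}|\le\nu$, some index $k\ne i$ has $|G_{ik}|\to\nu$. The set $(B\setminus\{i\})\cup\{k\}$ has at most $m$ elements, so
$$\sum_{l\in B\setminus\{i,k\}}|G_{il}|\le\nu-|G_{ik}|\to0.$$
It follows from (4) and (7) that $k\in B$ for large $m$ and that $|z_k|\to\beta$. By Step 2, $k\in\Lambda'$ for large $m$. Therefore,
$$\operatorname{dist}(\varphi_i,V_{\Lambda'})^2\le1-|G_{ik}|^2=\beta^{-2}+o(1).$$
Put $U=\Lambda'\cup\{i\}$ and $\tau=\operatorname{dist}(s,V_U)$. Using (8) for the index $i$, we find that
$$\tau^2=1-\frac{|\langle e',\varphi_i\rangle|^2}{\operatorname{dist}(\varphi_i,V_{\Lambda'})^2}\to0 .$$

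*Step 4: All optimal sets lie in $U$.* Write $P_Us=\Phi y$ with $y$ supported on $U$, and let $Q$ be the inverse of the Gram matrix of $U$. Lemma 4.2 gives $1\le Q_{ll}\le\beta^2$. For each $l\in U$,
$$\tau^2+\frac{|y_l|^2}{Q_{ll}}=\operatorname{dist}(s,V_{U\setminus\{l\}})^2\ge1. \tag{9}$$
In particular, $|y_l|^2\ge1-\tau^2$.

Let $S$ be a set of $m$ indices of which $j\ge1$ lie outside $U$. Then $S$ omits $j+1$ elements of $U$, and $|U\cup S|=m+1+j$. By (G),
$$\operatorname{dist}(\Phi y,V_S)^2\ge\Big(1-\nu-\frac{j\nu}m\Big)(j+1)(1-\tau^2).$$
The right-hand side is concave in $j$. Comparing the endpoints $j=1$ and $j=m$, we see that it is at least $2(1-\nu)-o(1)$, uniformly in $S$. Thus
$$\operatorname{dist}(s,V_S)\ge\sqrt{2(1-\nu)}-o(1)>1$$
for large $m$, and $S$ is not optimal.

*Step 5: Conclusion.* By Step 4, an index $l\in U$ lies outside the kernel exactly when $U\setminus\{l\}$ is optimal. Equality then holds in (9), so $|y_l|^2\le\beta^2(1-\tau^2)$. Approximating $s$ by $\Phi y_{\Lambda_0}$ and using (G), we obtain
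$$\operatorname{dist}(s,V_{\Lambda_0})^2\le\tau^2+(1+\nu)(m+1)\beta^2(1-\tau^2)\le\frac{m+1}{1-\nu}.$$
This contradicts (6). □

### E. Beyond One Half

*Proposition 4.6:* If $m\ge2$ and $\nu\ge m/(2m-1)$, then $K(\mathcal D,m)$ is unbounded over dictionaries with $\mu_1(m)\le\nu$.

*Proof:* Take $2m$ atoms in $\mathbb C^{2m}$ with all mutual inner products equal to $-\mu$, where $\mu>0$ and $\delta=1-(2m-1)\mu>0$. Then $\mu_1(m)=m\mu<\nu$. Divide the indices into halves $\Lambda$ and $\Lambda'$, and put
$$a=\sum_{i\in\Lambda}\varphi_i,\qquad a'=-\sum_{i\in\Lambda'}\varphi_i.$$
Since $\|a-a'\|^2=2m\delta$, we have $\sigma\le\sqrt{m\delta/2}$ on the segment from $a$ to $a'$.

Let $S$ be any other set of $m$ indices. It omits some $i\in\Lambda$ and some $k\in\Lambda'$. The difference between a point of the segment and a point of $V_S$ therefore has the form $\Phi g$ with $g_i-g_k=1$. The matrix $G$ dominates the projector onto vectors with zero sum, so $\|\Phi g\|^2\ge\frac12$.

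A continuous map with finite factor carries the segment to a path from $a$ to $a'$ in $\Sigma_m$. Because $V_\Lambda\cap V_{\Lambda'}=\{0\}$, this path must meet one of the other subspaces $V_S$. Hence $K\ge(m\delta)^{-1/2}$. Let $\delta$ tend to zero. □

## V. Algorithms

### A. Greedy Selection

The first step of OMP selects the atom most strongly correlated with the signal. The next example shows that the threshold (1) is asymptotically exact for this rule.

*Proposition 5.1:* Part 1) of Theorem C holds.

*Proof:* Take atoms $\varphi_0,\dots,\varphi_m$ in $\mathbb C^{m+1}$ with mutual inner products $-\mu$, where $\mu=\nu/m$. Put
$$b_0=\frac{1-(2m-1)\mu}{1-\mu},\qquad b=b_0+\frac{1-b_0}m,\qquad s=\sum_{i=1}^m\varphi_i-b\varphi_0 .$$
Then $0<b_0<b<1$, and $b\to1-2\nu$ as $m\to\infty$.

By symmetry, each atom lies at the same distance $D\le1$ from the span of the others. Omitting $\varphi_0$ costs $bD$, while omitting any other atom costs $D$. Thus $\{1,\dots,m\}$ is the unique optimal set, and $\sigma(s)\le b$.

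The inequality $b>b_0$ says precisely that
$$|\langle s,\varphi_0\rangle|=m\mu+b>1-(m-1)\mu+b\mu=|\langle s,\varphi_i\rangle|\qquad(i\ge1).$$
So OMP selects $\varphi_0$. Finally, (G) gives $\|s\|^2\ge m(1-\nu)$. □

### B. A Continuous Method

Assume that $\mu_1(m)\le\nu<\frac12$. The sensing vectors depend only on $\mathcal D$, $m$, and $\nu$, so they can be computed in advance. Set $\lambda=1/(4\sqrt m)$ and $\theta=\lambda\varepsilon/2$. Given a signal $s$, proceed as follows.

1) Find the pair $(\hat x,\hat r)$ that minimizes
$$\lambda\|x\|_1+\|r\|+\theta\sqrt{\|x\|^2+\|r\|^2}\qquad\text{subject to }\Phi x+r=s.$$

2) Form $\hat z=\hat x+\tilde\Phi^*\hat r$.

3) Let $t$ be the $(m+1)$st largest modulus of an entry of $\hat z$. Obtain $y$ by reducing the modulus of each entry by $t$, stopping at zero. Return $\Phi y$.

*Theorem 5.2:* This procedure defines a continuous map into $\Sigma_m$ with factor at most $\sqrt{m/(1-\nu)}+60/\varepsilon$.

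*Proof:* The objective in Step 1) is a strictly convex norm. Its minimizer over the affine constraint set is therefore unique and continuous in $s$. The other steps are continuous, and $y$ has at most $m$ nonzero entries.

Let $s=\Phi x+e$ be an optimal decomposition with support $\Lambda$, and write $\sigma=\|e\|$. Put $h=\hat x-x$ and $p=\|\Phi h\|$, so that $\hat r=e-\Phi h$. Take moduli in the identity $h_i=\varphi_i^*\Phi h-\sum_{k\ne i}G_{ik}h_k$ and sum over $i\in\Lambda$. This gives
$$\|h_\Lambda\|_1\le\sqrt{m(1+\nu)}\,p+\nu\|h\|_1 .$$
Consequently,
$$\|\hat x\|_1-\|x\|_1\ge\|h\|_1-2\|h_\Lambda\|_1\ge\varepsilon\|h\|_1-\sqrt{6m}\,p.$$
We also have $\|\hat r\|-\|e\|\ge p-2\sigma$. The third term of the objective changes by at most $\theta(\|h\|_1+p)$ between $(x,e)$ and $(\hat x,\hat r)$. Since the latter pair is optimal,
$$(\lambda\varepsilon-\theta)\|h\|_1+\big(1-\tfrac{\sqrt6}4-\theta\big)p\le2\sigma .$$
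The coefficient of $p$ is positive because $\theta\le\frac18$. Hence $\|h\|_1\le16\sqrt m\,\sigma/\varepsilon$.

Next, observe that $\hat z-x=\tilde\Phi^*e-(\tilde\Phi^*\Phi-I)h$. By Lemma 4.3(1), the entries of the last term have modulus at most $\eta=16\sigma/(\varepsilon\sqrt m)$. One of the $m+1$ largest entries of $\hat z$ lies outside $\Lambda$, so Lemma 4.3(2) gives
$$t\le(\beta+1/m)\sigma+\eta .$$

Write $y-x=q+q'$, where $q=(y-\hat z)_\Lambda$. The entries of $q$ have modulus at most $t$. The vector $q'$ is supported on $\Lambda\cup\operatorname{supp}y$, and $|q'_i|\le|\hat z_i-x_i|$ there. Lemma 4.3(3) yields $\|q'\|\le\sqrt6\,\sigma+\sqrt{2m}\,\eta$. By (G),
$$\|s-\Phi y\|\le\sigma+\sqrt{(1+\nu)m}\;t+\sqrt2\,\|q'\|\le\Big(\sqrt{\frac m{1-\nu}}+6+\frac{52}\varepsilon\Big)\sigma .\qquad\square$$

*Remark 5.3:* We have not estimated $m_0(\nu)$, and we have not determined the constants at the endpoint $\nu=\frac12$. For large even $m$, our results place $(K^*)^2$ and $(\kappa^*)^2$ between $m/(1-\nu)$ and $(m+1)/(1-\nu)$ but do not give their exact values.
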